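# On the number of modes of recursive Gumbel kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian kernel density estimator on the line, recursive or not, never has more modes than observations, and neither has the non-recursive Gumbel kernel estimator. We show that the recursive Gumbel kernel estimator obeys no linear bound when its stepsizes and bandwidths are unrestricted. For a suitable choice of these sequences, it has at least $c\,n\,\alpha(n)$ modes on a non-empty open set of samples, where $\alpha$ is the inverse Ackermann function. With the optimal bandwidth, of order $n^{-1/3}$, some stepsizes of order $n^{-1}$ still allow $(1+\kappa)n$ modes, with $\kappa>0$. In the other direction, there are at most $n$ modes whenever the bandwidth values, apart from the largest, form a divisibility chain. For a bounded density with bounded derivative and the stepsize $n^{-1}$, rounding the optimal bandwidth to a power of two secures this bound and raises the asymptotic weighted integrated squared error by less than 6%.

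## 1 Introduction

A kernel density estimator puts one bump at each observation, so one expects it to show no more modes than there are observations. For the Gaussian kernel this is a theorem, which follows from [14] for a common bandwidth and is proved in [4] for unequal bandwidths. For the Gumbel kernel with a common bandwidth it follows from total positivity (see [10]). These facts cover three of the four estimators compared by [16]. The fourth, which is the one that [16] proposes, is the recursive Gumbel kernel estimator. How many modes can it have?

Related questions have received much attention. [6] studies how the number of modes varies with the bandwidth for non-Gaussian kernels, and [5] studies mixtures of two unimodal densities. [13] obtains order $n^2$ modes from $n$ analytic, strongly log-concave densities designed for that purpose. For multivariate Gaussian mixtures, see [1] and, more recently, [2, 12]. For the Gumbel family with unequal scales, we know of no earlier example with more modes than components.

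Our first aim is to show that a mixture of $n$ Gumbel densities can have a superlinear number of modes, although it has only $3n-1$ parameters. Our second aim is to find bandwidths for which the bound $n$ does hold. Arithmetic matters here: powers of two always satisfy the bound, whereas bandwidths asymptotically equivalent to powers of two can violate every linear bound.

The lower bound uses the line segments of [18], whose upper envelope realizes the long Davenport–Schinzel sequences of [7]. It also uses the classical device of reading the sign of an exponential sum from its largest term (see [17]). The obstacle is that this device needs terms of both signs, while the weights of a mixture are positive. We obtain negative terms from the expansion $\exp(x-e^x)=e^x-e^{2x}+\cdots$, by cancelling the leading exponential with a polynomial. A fixed group of wide components supplies this polynomial, and can supply it again at arbitrarily many finer scales, so that its cost becomes negligible. The upper bound adapts the Gaussian argument of [4], using factorizations of the Gumbel law known from the theory of stable distributions [8, 9, 15].

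Section 2 fixes the notation. Section 3 states the results and derives a bandwidth rule. Section 4 gives two applications and Section 5 lists what remains open. The proofs are in Appendix A.

## 2 Recursive Gumbel kernel estimators

Let $X_1,X_2,\ldots$ be independent random variables with density $f$, and let $K^{\rm Gum}(z)=\exp(-z-e^{-z})$. Following the stochastic approximation method of [11], [16] sets $f_0^{\rm Gum}=0$ and

$$f_n^{\rm Gum}(x)=(1-\beta_n)f_{n-1}^{\rm Gum}(x)+\beta_nh_n^{-1}K^{\rm Gum}\left(h_n^{-1}[X_n-x]\right),\tag{1}$$

where $(\beta_n)$ is the stepsize and $(h_n)$ the bandwidth. Write

$$\varphi(x)=K^{\rm Gum}(-x)=\exp(x-e^x),\qquad \varphi_h(x)=h^{-1}\varphi(x/h).$$

The relation $\beta_k=w_k/(w_1+\cdots+w_k)$ matches the stepsizes with $\beta_1=1$ and $\beta_k\in(0,1)$ for $k\ge2$ with the positive sequences $(w_k)$, taken up to a constant factor. Then (1) becomes

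$$f_n^{\rm Gum}(x)=\frac{1}{w_1+\cdots+w_n}\sum_{k=1}^nw_k\,\varphi_{h_k}(x-X_k).\tag{2}$$

Up to a reflection, the functions (2) are exactly the mixtures of $n$ Gumbel densities.

A *mode* is a point of local maximum. The function (2) is analytic and not constant, so its modes are strict. For given $(\beta_n)$ and $(h_n)$, we study

$$\mathcal M_n=\sup_{(X_1,\ldots,X_n)\in\mathbb R^n}\#\{\text{modes of }f_n^{\rm Gum}\}.$$

Observations that are far apart show that $\mathcal M_n\ge n$. If $\mathcal M_n\ge k$, the samples giving at least $k$ modes form a non-empty open set, which has positive probability when $f$ is positive everywhere.

## 3 Assumptions and main results

**Definition 1.** Let $A_1(j)=2j$, and let $A_{i+1}(j)$ be the $j$-th iterate of $A_i$ evaluated at $1$. The inverse Ackermann function is $\alpha(n)=\min\{i:A_i(i)\ge n\}$. It tends to infinity, very slowly.

As in [16], a positive sequence $(v_n)$ belongs to $\mathcal{GS}(\gamma)$ if $n(1-v_{n-1}/v_n)\to\gamma$. We use the following assumptions.

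**(A1)** $\beta_1=1$, $\beta_n\in(0,1)$ for $n\ge2$, and $h_n>0$ for all $n$.

**(A2)** The distinct values $H_1>\cdots>H_d$ of $h_1,\ldots,h_n$ satisfy $H_j/H_{j+1}\in\mathbb N$ for $2\le j<d$.

**(A3)** $f$ is bounded and has a bounded derivative $f'$.

Assumption (A2) puts no condition on $H_1/H_2$.

**Theorem 1** (Superlinear number of modes). There is $c>0$ such that, for all large $n$, some mixture of $n$ Gumbel densities has at least $c\,n\,\alpha(n)$ modes. Its scale parameters can all be taken within a factor $1+\varepsilon_n$ of powers of two, where $\varepsilon_n\to0$.

A single choice of stepsize and bandwidth achieves this order for all sample sizes.

**Corollary 1.** There are $c'>0$ and sequences satisfying (A1), with $\beta_n\to0$ and $(h_n)$ non-increasing to $0$, such that $\mathcal M_n\ge c'\,n\,\alpha(n)$ for all large $n$. Moreover, $(h_n)$ is asymptotically equivalent to a sequence of powers of two.

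The bandwidths built for Corollary 1 decrease much faster than those used in practice. The next corollary shows that the bound $n$ can also fail with the usual bandwidths.

**Corollary 2.** Let $(h_n)\in\mathcal{GS}(-a)$ with $a>0$. There are $\kappa>0$ and a stepsize satisfying (A1) and $0<\inf_n n\beta_n\le\sup_n n\beta_n<\infty$, such that $\mathcal M_n\ge(1+\kappa)n$ for all large $n$.

We now turn to the upper bound.

**Theorem 2** (At most one mode per observation). Let Assumptions (A1)–(A2) hold. Then $\mathcal M_n=n$.

**Remark 1.**

1. Theorem 2 covers all bandwidths that are powers of two, so "asymptotically equivalent to" cannot be replaced by "equal to" in Corollary 1.
2. It also covers any two bandwidth values, whatever their ratio.
3. It holds for every sample, so the stepsizes and bandwidths may depend on the data.

### 3.1 Bandwidth selection

Let $\gamma_0$ be Euler's constant, $I_1=\int f^2$ and $I_2=\int (f')^2f$. The criterion used in [16] is

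$$MWISE[f_n^{\rm Gum}]=\mathbb E\int_{\mathbb R}\left(f_n^{\rm Gum}(x)-f(x)\right)^2f(x)\,dx.$$

For $(\beta_n)=(n^{-1})$, the optimal bandwidth found there is

$$h_n=\left(\frac{I_1}{24\gamma_0^2I_2}\right)^{1/3}n^{-1/3}.\tag{3}$$

Theorem 2 suggests replacing it by $\bar h_n=2^{\lfloor\log_2h_n+1/2\rfloor}$. Let $\bar f_n^{\rm Gum}$ be the resulting estimator.

**Proposition 1** (Cost of rounding). Let Assumption (A3) hold, let $(\beta_n)=(n^{-1})$, and let $(h_n)$ be given by (3). Then $\bar f_n^{\rm Gum}$ has at most $n$ modes for every sample, and

$$\limsup_{n\to\infty}\frac{MWISE[\bar f_n^{\rm Gum}]}{MWISE[f_n^{\rm Gum}]}=\max_{1\le u\le8}\Psi(u)=1.059\ldots,$$

where

$$\Psi(u)=u^{-4/3}\left\{\frac2{27}\left(u+\frac43\right)^2+\frac{8\sqrt2}9\left(u-\frac8{15}\right)\right\}.$$

## 4 Applications

### 4.1 Comparison of the estimators

Table 1 compares the four estimators of [16] and the rounded one.

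**Table 1:** Largest number of modes over all samples of size $n$, for large $n$.

| Estimator | Number of modes | Source |
|---|---|---|
| Non-recursive Gaussian | $n$ | [14] |
| Recursive Gaussian, any stepsize and bandwidth | $n$ | [4] |
| Non-recursive Gumbel | $n$ | [10] |
| Recursive Gumbel, suitable stepsize and bandwidth | $\ge c'n\alpha(n)$ | Corollary 1 |
| Recursive Gumbel, bandwidth (3), suitable stepsize of order $n^{-1}$ | $\ge(1+\kappa)n$ | Corollary 2 |
| Recursive Gumbel, rounded bandwidth, any stepsize | $n$ | Theorem 2 |

### 4.2 The other extreme value families

Theorem 1 passes to the other two types of extreme value law.

**Corollary 3.** For all large $n$, there are a mixture of $n$ Weibull densities and a mixture of $n$ Fréchet densities on $(0,\infty)$, each with at least $c\,n\,\alpha(n)$ modes.

## 5 Conclusion

Unlike its Gaussian and non-recursive counterparts, the recursive Gumbel kernel estimator can have arbitrarily many modes per observation. Rounding the bandwidth to powers of two prevents this at a small cost in $MWISE$.

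Our lower bounds concern the worst sample and say nothing about a typical one. They also require a choice of stepsize. We have not determined whether $\mathcal M_n=n$ for the exact stepsize $n^{-1}$ with the unrounded bandwidth (3). The exact order of the largest number of modes of a Gumbel mixture also remains open, as does the validity of Theorem 2 for three arbitrary bandwidth values.

## A Proofs

A *component* of rate $r>0$ is a function $A\,\varphi(r(x-a))$ with $A>0$ and $a\in\mathbb R$. A sum of $n$ components is a positive multiple of a function (2), with bandwidths equal to the inverse rates.

We use three elementary facts.

**(F1)** If a function has $k$ strict modes, there are $k$ disjoint compact intervals, on each of which an interior value exceeds both end values. These inequalities survive small perturbations, so every sufficiently close continuous function has a mode in each interval.

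**(F2)** Sums of components vanish at infinity. By (F1), if finitely many such sums are translated far enough apart and added, the result has at least as many modes as they have in total.

**(F3)** If $m\ge5$ and $n\le A_3(m)$, then $\alpha(n)\le\alpha(m)+1$. Indeed, $i=\alpha(m)\ge3$, and $A_{i+1}(i+1)=A_i(A_{i+1}(i))\ge A_3(A_i(i))\ge A_3(m)$. Note that $A_3(m)$ is a tower of $m$ twos.

### A.1 Proof of Theorem 1

We quote two published results.

* **[18]** There is $c_0>0$ such that, for all large $m$, there are $m$ non-vertical segments in the plane, no two overlapping, whose upper envelope has at least $c_0m\alpha(m)$ pieces. Consecutive pieces lie on different segments.
* **[3, Section 4.1]** Consider a finite system of strict polynomial inequalities in $k$ unknowns, of degree at most $2$ and with coefficients in $\{-1,0,1\}$. If it has a real solution, it has a rational solution whose numerators and denominators have $2^{O(k)}$ binary digits.

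The second result is needed only for the rate $\alpha(n)$.

**Lemma 1.** There are $c_1,C>0$ such that the following holds for all large $m$. There exist an integer $z\ge c_1m\alpha(m)$, signs $\sigma_1,\ldots,\sigma_m\in\{-1,1\}$, and integers

$$p_i>0,\quad q_i,\quad u_i<v_i\quad(1\le i\le m),\qquad y_0<y_1<\cdots<y_{2z},$$

of absolute value at most $B=2^{2^{Cm^2}}$, such that for each $\nu$:

1. $y_\nu$ differs from all the $u_i$ and $v_i$, and the set $J_\nu=\{i:u_i<y_\nu<v_i\}$ is not empty;
2. with $\ell_i(y)=p_iy+q_i$, the maximum of $\ell_i(y_\nu)$ over $i\in J_\nu$ is attained at a single index $i(\nu)$;
3. $\sigma_{i(\nu)}=(-1)^{\nu+1}$.

*Proof.* Write the segments of [18] as graphs of affine functions $\ell_i$ over intervals $[u_i,v_i]$. Adding a common linear function makes all slopes positive. In each piece of the envelope, choose an abscissa that belongs to no endpoint and no crossing point.

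Give the segments independent uniform signs. Two consecutive pieces have opposite signs with probability $1/2$, so for some choice of signs at least half of the consecutive pairs do. Extract a subsequence of abscissas along which the signs alternate, beginning and ending with $-1$. This gives real numbers with properties 1–3, and we may take $c_1m\alpha(m)\le z\le m^2$.

Now fix the signs, the indices $i(\nu)$, and the position of each $y_\nu$ relative to each endpoint. The required properties become strict inequalities of the kind quoted above, in $4m+2z+1$ unknowns. They therefore have a rational solution with $2^{O(m^2)}$ digits. Let $D$ be the product of its denominators. Multiplying $p_i,u_i,v_i,y_\nu$ by $D$ and $q_i$ by $D^2$ preserves the inequalities and gives the required integers. ∎

The next lemma represents each signed segment by two positive components, up to a polynomial.

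**Lemma 2.** Let $m$ be large, let $z$ and $B$ be as in Lemma 1, and let $N=\lceil\exp\exp(6B^4)\rceil$. There are a sum $V$ of $2m$ components, with rates in $[1,1+1/m]\cup[2,2+2/m]$, and points $0<\xi_0<\cdots<\xi_{2z}$ such that

$$(-1)^{\nu+1}\left(V(\xi_\nu)-T(\xi_\nu)\right)>0,\qquad 0\le\nu\le2z,\tag{4}$$

where $T$ is the Taylor polynomial of degree $N$ of $V$ at $0$.

*Proof.* Set $\tau=\log(4m)$, $L=B^3$ and $r_i=1+\tau p_i/(2L)$. For large $m$ we have $1\le r_i\le1+1/m\le9/8$. Let $(a_i,b_i)=(Lu_i,Lv_i)$ if $\sigma_i=1$, and $(a_i,b_i)=(Lv_i,Lu_i)$ if $\sigma_i=-1$. Define

$$W(x)=\sum_{i=1}^me^{\tau q_i}\left\{e^{2r_ia_i}\varphi(r_i(x-a_i))+e^{2r_ib_i}\varphi(2r_i(x-b_i))\right\},\qquad E(x)=\sum_{i=1}^me^{\tau q_i}e^{r_i(x+a_i)}.$$

*Step 1: the signs of $W-E$.* With $t_i=e^{r_i(x-a_i)}$ and $t_i'=e^{2r_i(x-b_i)}$, we have

$$W(x)-E(x)=\sum_{i=1}^me^{\tau q_i+2r_ix}\left[e^{-t_i'}-\frac{1-e^{-t_i}}{t_i}\right].\tag{5}$$

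For $t>0$, both $e^{-t}$ and $(1-e^{-t})/t$ differ from $\mathbb 1_{\{t<1\}}$ by at most $\min(t,1/t)$.

Take $x=Ly_\nu$, which is at distance at least $L$ from every $a_i$ and $b_i$. The bracket in (5) is then within $2e^{-L}$ of

$$\mathbb 1_{\{x<b_i\}}-\mathbb 1_{\{x<a_i\}}=\sigma_i\mathbb 1_{\{i\in J_\nu\}}.$$

Moreover, $\tau q_i+2r_ix=2Ly_\nu+\tau\ell_i(y_\nu)$, and the $\ell_i(y_\nu)$ are integers of absolute value at most $2B^2$. With $\Theta_\nu=\exp(2Ly_\nu+\tau\ell_{i(\nu)}(y_\nu))$, it follows that

$$\left|\frac{(W-E)(Ly_\nu)}{\Theta_\nu}-\sigma_{i(\nu)}\right|\le me^{-\tau}+2me^{4\tau B^2-L}\le\frac12$$

for large $m$. Hence

$$(-1)^{\nu+1}(W-E)(Ly_\nu)\ge\Theta_\nu/2\ge e^{-3B^4}.\tag{6}$$

*Step 2: $E$ is close to a Taylor polynomial of $W$.* Expand each component of $W$ by means of $\varphi(x)=\sum_{j\ge1}(-1)^{j-1}e^{jx}/(j-1)!$. Without collecting terms, this gives a series

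$$W(x)=\sum_kd_ke^{s_kx},$$

which converges absolutely and locally uniformly on $\mathbb C$. The terms with $s_k\le9/8$ are exactly those of $E$, and all the others have $s_k\ge2$. For $|x|\le B^4$ we have $t_i,t_i'\le e^{9B^4/2}$, and therefore

$$\sum_k|d_k|e^{s_kx}=\sum_{i=1}^me^{\tau q_i}\left\{e^{2r_ia_i}t_ie^{t_i}+e^{2r_ib_i}t_i'e^{t_i'}\right\}\le\exp\exp(5B^4).\tag{7}$$

Let $P$ be the Taylor polynomial of degree $N$ of $W$ at $x_0=-2N/3$, and let $\Pi_\lambda$ denote a Poisson variable with mean $\lambda$. Computing $P$ term by term gives, for $x>x_0$,

$$P(x)=\sum_kd_ke^{s_kx}\;\mathbb P\left(\Pi_{s_k(x-x_0)}\le N\right).$$

For $|x|\le B^4\le N/12$, we have $7N/12\le x-x_0\le3N/4$. The mean $\lambda=s_k(x-x_0)$ is thus at most $27N/32$ for the terms of $E$, and at least $7N/6$ for the others. In both cases $\lambda/(\lambda-N)^2\le42/N$. By Chebyshev's inequality, the probability above is within $42/N$ of $1$ in the first case, and within $42/N$ of $0$ in the second. In view of (7),

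$$|P(x)-E(x)|\le\frac{42}N\exp\exp(5B^4)<e^{-3B^4},\qquad |x|\le B^4.$$

Together with (6), this proves (4) for $V(x)=W(x+x_0)$ and $\xi_\nu=Ly_\nu-x_0$. ∎

We now show that the same $N+1$ components can subtract the polynomial $T$ any number of times.

**Lemma 3.** Let $m$, $z$ and $N$ be as in Lemma 2. For every integer $\Lambda\ge0$, there is a sum of $N+1+2m\Lambda$ components with at least $\Lambda z$ modes. All its rates are within a factor $1+1/m$ of powers of two.

*Proof.* Let $\lambda_0,\ldots,\lambda_N$ and $\omega_0,\ldots,\omega_N$ be the nodes and weights of the Gauss–Laguerre quadrature. They are positive, the nodes are distinct, and $\sum_i\omega_i\lambda_i^j=j!$ for $0\le j\le N$. The functions

$$g_i(x)=e^x\exp\left(-\lambda_i(e^x-1)\right)$$

are components of rate $1$. With $y=e^x-1$, we have for all real $\theta_0,\ldots,\theta_N$

$$\sum_{i=0}^N\theta_ig_i(x)=(1+y)\sum_{j\ge0}\frac{(-y)^j}{j!}\sum_{i=0}^N\theta_i\lambda_i^j.$$

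This has two consequences. First, $F_0=\sum_i\omega_ig_i$ satisfies $F_0(x)=1+O(x^{N+1})$ at $0$. Second, since the Vandermonde matrix is invertible, any prescribed derivatives of orders $0,\ldots,N$ at $0$ are those of a unique linear combination of the $g_i$.

We construct by induction sums $F_\Lambda$ of $N+1+2m\Lambda$ components such that:

(i) each $g_i$ appears in $F_\Lambda$ with a positive coefficient;

(ii) $F_\Lambda(x)=1+O(x^{N+1})$ as $x\to0$;

(iii) $F_\Lambda$ has at least $\Lambda z$ modes in $(0,\infty)$.

Suppose that $F_\Lambda$ is given. Let $R$ be a large power of two and put $\delta=R^{-N-1/2}$. Let $U_R$ be the linear combination of the $g_i$ that has the same derivatives of orders $0,\ldots,N$ at $0$ as $\delta V(Rx)$. These derivatives are $\delta R^jV^{(j)}(0)=O(R^{-1/2})$, so the coefficients of $U_R$ are $O(R^{-1/2})$. Set

$$F_{\Lambda+1}(x)=F_\Lambda(x)+\delta V(Rx)-U_R(x).$$

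For large $R$, property (i) is preserved, so $F_{\Lambda+1}$ has $2m$ more components than $F_\Lambda$, with rates as claimed. Property (ii) holds by the choice of $U_R$.

As $R\to\infty$, $F_{\Lambda+1}$ tends uniformly to $F_\Lambda$. By (F1), it keeps $\Lambda z$ modes in a fixed compact subset of $(0,\infty)$. For fixed $\xi$, Taylor's formula gives

$$F_\Lambda(\xi/R)=1+O(R^{-N-1}),\qquad U_R(\xi/R)=\delta T(\xi)+O(R^{-N-3/2}),$$

and therefore

$$\delta^{-1}\left(F_{\Lambda+1}(\xi/R)-1\right)=V(\xi)-T(\xi)+O(R^{-1/2}).$$

By (4), for large $R$ the function $F_{\Lambda+1}$ is below $1$ at $\xi_\nu/R$ when $\nu$ is even, and above $1$ when $\nu$ is odd. It thus has a mode in each of the $z$ intervals $(\xi_{2j-2}/R,\xi_{2j}/R)$, $1\le j\le z$. For large $R$ these intervals lie to the left of the compact set above, which proves (iii). ∎

To finish the proof, let $\exp_5$ be the fifth iterate of the exponential function. The definitions of $B$ and $N$ give $2(N+1)\le\exp_5(m)$ for large $m$.

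Given a large $n$, choose $m$ with $\exp_5(m)\le n<\exp_5(m+1)$, and take $\Lambda=\lfloor n/(4m)\rfloor$. Lemma 3 gives a sum of at most $n$ components with at least $\Lambda z\ge c_1n\alpha(m)/8$ modes. By (F1), we may add components of rate $1$ with small coefficients until there are exactly $n$. Finally, $n\le A_3(m)$ for large $n$, so (F3) gives $\alpha(m)\ge\alpha(n)-1$. Theorem 1 follows, with $\varepsilon_n=1/m$. ∎

### A.2 Proof of Corollaries 1, 2 and 3

*Corollary 1.* For each $l\ge1$, let $G_l$ be a density of the form (2) with $l$ components. We take it from Theorem 1 when $l$ is large, and with all bandwidths equal to $1$ otherwise. Dilate each $G_l$ in turn by a power of two, so that its bandwidths are smaller than $2^{-l}$ and than those of $G_{l-1}$.

List the weights and bandwidths of $G_1,G_2,\ldots$ in order of non-increasing bandwidth. This defines $(w_k)$ and $(h_k)$, and $(h_k)$ has the stated properties. Each block has total weight $1$, so $\beta_k\le1/(l-1)$ in block $l\ge2$, and $\beta_k\to0$.

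The first $n$ indices contain $l_n\sim\sqrt{2n}$ complete blocks. By (F2), for large $n$,

$$\mathcal M_n\ge c\sum_{l_n/2\le l\le l_n}l\,\alpha(l).$$

In this range $\alpha(l)\ge\alpha(n)-1$ by (F3), and the sum of the values of $l$ is equivalent to $3n/4$. ∎

*Corollary 2.* By Theorem 1 and (F1), we may fix a function $\sum_{i=1}^d\theta_i\varphi_{\eta_i}(x-a_i)$ with at least $d+1$ modes, with positive $\theta_i$ and distinct $\eta_i$. After a dilation, all the $\eta_i$ exceed $1$. There is $\delta>0$ such that $d+1$ modes remain when each $\eta_i$ is multiplied by any number in $[1-\delta,1+\delta]$.

Put $t_i=\eta_i^{-1/a}\in(0,1)$. Choose $\epsilon>0$ so small that the intervals $[t_i,t_i+2\epsilon]$ are disjoint subsets of $(0,1)$ and $(1+2\epsilon/t_i)^{-a}>1-\delta$ for all $i$. Choose also an integer $\rho>\max_i t_i^{-1}$.

For large $l$, consider the groups of indices

$$\left\{\lceil t_i\rho^l\rceil+j:1\le i\le d\right\},\qquad 0\le j<\epsilon\rho^l.$$

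They are disjoint and lie in $(\rho^{l-1},\rho^l]$. Give the weight $\theta_i$ to the $i$-th member of each group, and the weight $1$ to each index that belongs to no group. The weights take finitely many positive values, so $n\beta_n$ is bounded away from $0$ and $\infty$.

Since $\log(h_k/h_{k-1})=-(a+o(1))/k$, we have $h_k/h_{\rho^l}=(k/\rho^l)^{-a}(1+o(1))$ uniformly in $\rho^{l-1}<k\le\rho^l$. Hence, for large $l$, the bandwidth of the $i$-th member of a group is $\eta_ih_{\rho^l}$ times a number in $[1-\delta,1+\delta]$. The $d$ observations of each such group can therefore be placed so as to produce $d+1$ modes. Every other observation produces one mode on its own. For $\rho^l\le n<\rho^{l+1}$, (F2) gives

$$\mathcal M_n\ge n+\epsilon\rho^l\ge(1+\epsilon/\rho)\,n.\qquad∎$$

*Corollary 3.* Let $Y$ have a density $G$ of the form (2) with at least $cn\alpha(n)$ modes. For $\epsilon>0$, the law of $e^{\epsilon Y}$ is a mixture of $n$ Weibull laws, and that of $e^{-\epsilon Y}$ is a mixture of $n$ Fréchet laws. Their densities at $e^{\pm\epsilon x}$ are $\epsilon^{-1}e^{\mp\epsilon x}G(x)$. For small $\epsilon$, the result follows from (F1). ∎

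### A.3 Proof of Theorem 2

Let $S(g)$ be the number of sign changes of a function $g$, zeros being ignored, with $S(0)=-1$. A bound on $S$ is preserved under pointwise limits. Derivatives at corners are taken from the right.

Let $\Gamma_b$ be a gamma variable with shape $b$, so that $\varphi_h$ is the density of $h\log\Gamma_1$. Let $\mathcal P$ be the set of translates of finite, non-empty convolutions of densities of variables $h\log\Gamma_b$, with $h,b>0$. Its members are smooth with bounded derivatives. They are Pólya frequency functions, and so they diminish variation (see [10]):

$$S(P*g)\le S(g)\quad\text{for }P\in\mathcal P\text{ and }g\text{ bounded and piecewise continuous}.\tag{8}$$

**Lemma 4.** Let $P\in\mathcal P$, let $u$ be a bounded $C^1$ function with bounded derivative, and let $\mu$ be a positive measure supported on $q$ points. Then

$$S\left((P*u+P*\mu)'\right)\le S(u')+2q.$$

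*Proof.* Write $\mu=\sum_i\theta_i\delta_{x_i}$, and put

$$u_\epsilon(x)=u(x)+\sum_i\theta_i\epsilon^{-2}(\epsilon-|x-x_i|)_+.$$

For small $\epsilon$, the derivative $u_\epsilon'$ is positive on each $[x_i-\epsilon,x_i)$, negative on each $[x_i,x_i+\epsilon)$, and equal to $u'$ elsewhere. Deleting entries from a sequence of signs creates no sign change, and inserting the block $(+,-)$ creates at most two. Thus $S(u_\epsilon')\le S(u')+2q$. By (8), the same bound holds for $P*u_\epsilon'=P'*u_\epsilon$, which tends pointwise to $(P*u+P*\mu)'$ as $\epsilon\to0$. ∎

The next lemma handles the unrestricted ratio $H_1/H_2$. The factorization in its proof is the logarithmic form of that of [9], and the structure of the factor $M$ is studied in [8]. We derive what we need directly.

**Lemma 5.** Let $h>h'>0$, and let $\mu$ be a positive measure supported on $q\ge1$ points. Then $\varphi_h*\mu=\varphi_{h'}*u$, where $u$ is a bounded $C^1$ function with bounded derivative and $S(u')\le2q-1$.

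*Proof.* Put $h''=h-h'$ and $\pi_j=j/h$. Let $\zeta_1\le\zeta_2\le\cdots$ list the numbers $i/h'$ and $i/h''$, $i\ge1$, with multiplicity. Since $\lfloor hs\rfloor-\lfloor h's\rfloor-\lfloor h''s\rfloor\in\{0,1\}$ for all $s>0$, we have

$$\pi_j\le\zeta_j\le\pi_{j+1}.\tag{9}$$

In particular, $b=\sum_j(\pi_j^{-1}-\zeta_j^{-1})$ is finite. The Weierstrass product gives, for purely imaginary $s$,

$$\frac{\Gamma(1+hs)}{\Gamma(1+h's)\,\Gamma(1+h''s)}=e^{bs}\lim_{J\to\infty}R_J(s),\qquad R_J(s)=\frac{\prod_{j<J}(1+s/\zeta_j)}{\prod_{j\le J}(1+s/\pi_j)}.\tag{10}$$

In partial fractions,

$$R_J(s)=\sum_{j\le J}\frac{d_j}{1+s/\pi_j},\qquad d_j=\frac{\prod_{i<J}(1-\pi_j/\zeta_i)}{\prod_{i\le J,\,i\ne j}(1-\pi_j/\pi_i)}.$$

By (9), the factors with $i<j$ in both products are non-positive and the others are non-negative, so $d_j\ge0$. Hence $R_J(s)=\int e^{sx}\rho_J(x)\,dx$ for the probability density

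$$\rho_J(x)=\sum_{j\le J}d_j\pi_je^{\pi_jx}\,\mathbb 1_{\{x<0\}}.$$

By (10) and Lévy's continuity theorem, $\rho_J(\cdot-b)$ converges weakly to a probability measure $M$. Since $\int e^{sx}\varphi_h(x)\,dx=\Gamma(1+hs)$, we have $\varphi_h=\varphi_{h'}*\varphi_{h''}*M$. We take $u=\varphi_{h''}*M*\mu$.

It remains to bound $S(u')$. The density $\rho_J$ is increasing on $(-\infty,0)$, with bounded derivative there. Let $\rho_{J,\epsilon}$ be its continuous extension that decreases linearly to zero on $[0,\epsilon]$ and vanishes afterwards. For small $\epsilon$, the derivative of $\rho_{J,\epsilon}*\mu$ is negative on the $q$ intervals $[x_i,x_i+\epsilon)$, where the $x_i$ are the atoms of $\mu$. It is non-negative elsewhere and vanishes after the last of these intervals. It therefore has at most $2q-1$ sign changes. By (8), so has $\varphi_{h''}'*\rho_{J,\epsilon}*\mu$. Letting $\epsilon\to0$ and then $J\to\infty$ gives $S(u')\le2q-1$. ∎

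We can now prove the theorem. Write (2) as $f_n^{\rm Gum}=\sum_{j=1}^d\varphi_{H_j}*\mu_j$, where $\mu_j$ is a positive measure supported on $q_j$ points and $\sum_jq_j\le n$. If $d=1$, Lemma 4 with $u=0$ gives $S((f_n^{\rm Gum})')\le2n-1$.

Let $d\ge2$. For an integer $k\ge2$, Gauss's multiplication formula reads

$$\Gamma(1+ks)=k^{ks}\,\Gamma(1+s)\prod_{i=1}^{k-1}\frac{\Gamma(s+i/k)}{\Gamma(i/k)}.$$

By (A2), it follows that $\varphi_{H_j}=\varphi_{H_{j+1}}*P_j$ with $P_j\in\mathcal P$, for $2\le j<d$.

Lemma 5 provides $u_2$ with $\varphi_{H_1}*\mu_1=\varphi_{H_2}*u_2$ and $S(u_2')\le2q_1-1$. Define $u_{j+1}=P_j*u_j+P_j*\mu_j$ for $2\le j<d$. By induction and Lemma 4,

$$\sum_{i<j}\varphi_{H_i}*\mu_i=\varphi_{H_j}*u_j,\qquad S(u_j')\le2\sum_{i<j}q_i-1,\qquad 2\le j\le d.$$

Since $f_n^{\rm Gum}=\varphi_{H_d}*u_d+\varphi_{H_d}*\mu_d$, one more application of Lemma 4 gives $S((f_n^{\rm Gum})')\le2n-1$.

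The derivative of a function with $k$ strict modes has at least $2k-1$ sign changes. Hence $\mathcal M_n\le n$, and (F2) gives equality. ∎

### A.4 Proof of Proposition 1

The bound on the number of modes is a case of Theorem 2.

Let $(b_k)$ be either $(h_k)$ or $(\bar h_k)$, and put $Z_k(x)=\varphi_{b_k}(x-X_k)$. Recall that $\int zK^{\rm Gum}(z)\,dz=\gamma_0$ and $\int (K^{\rm Gum})^2=1/4$. Under (A3),

$$b_k^{-1}\left(\mathbb EZ_k(x)-f(x)\right)\to\gamma_0f'(x),\qquad b_k\,Var[Z_k(x)]\to f(x)/4,$$

and both sequences are bounded uniformly in $x$. The series $\sum b_k$ and $\sum b_k^{-1}$ diverge. By Toeplitz's lemma and dominated convergence, the $MWISE$ is equivalent to

$$\gamma_0^2I_2\left(\frac1n\sum_{k=1}^nb_k\right)^2+\frac{I_1}{4n^2}\sum_{k=1}^n\frac1{b_k}.\tag{11}$$

For $b_k=h_k$, the two sums are equivalent to $3nh_n/2$ and $3n/(4h_n)$. By (3), the two terms of (11) then account asymptotically for $1/3$ and $2/3$ of the total.

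Now let $H=\bar h_n$. Define $u\in(1,8]$ by $h_n=\sqrt2Hu^{-1/3}$, and put $n_0=n/u$. Then $\bar h_k=2^jH$ exactly when $8^{-j}n_0<k\le8^{1-j}n_0$. Summing the geometric series gives

$$\sum_{k=1}^n\bar h_k\sim Hn_0\left(u-1+\frac73\right),\qquad\sum_{k=1}^n\frac1{\bar h_k}\sim\frac{n_0}H\left(u-1+\frac7{15}\right).$$

The ratio of the two errors is therefore

$$\frac13\cdot\frac{2(u+4/3)^2}{9u^{4/3}}+\frac23\cdot\frac{4\sqrt2\,(u-8/15)}{3u^{4/3}}+o(1)=\Psi(u)+o(1).$$

Every point of $[1,8]$ is a limit point of $u$ as $n\to\infty$, which identifies the upper limit. Finally, $\Psi'$ has the sign of

$$\frac4{27}u^2-\left(\frac{16}{81}+\frac{8\sqrt2}9\right)u+\frac{256\sqrt2}{135}-\frac{128}{243},$$

whose smaller root is $u_*=1.818\ldots$. The maximum of $\Psi$ on $[1,8]$ is thus the larger of $\Psi(u_*)=1.059\ldots$ and $\Psi(8)<1$. ∎
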